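\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bPhi}{\overline{\Phi}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Lip}{\mathcal L}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\bf Bounded Difference Concentration for Finitely Exchangeable Sequences with Sharp Gaussian Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study statistics with bounded-difference constants $c_1,\dots,c_n$ of an exchangeable vector of finite length $N\ge n$. For infinitely exchangeable sequences, Lin, Frei and de la Pe\~na proved a subgaussian tail bound with variance proxy $\frac14\sum_i c_i^2+\sigma_{\mathrm{mix}}^2$. We remove the assumption of infinite extendibility. With the empirical measure in place of the de Finetti measure, their tail bound holds with no inflation factor as soon as $N$ exceeds an absolute constant, even when $n=N$. Moreover, for every $N$ the tail of the sampling fluctuation is at most $K_N$ times the tail of a Gaussian with variance $\frac14\sum_i c_i^2$. We prove that the best constant $K_N$ converges to the best constant for independent variables, which is less than $5.7$. The exponent, the polynomial factor and the limiting constant are therefore all optimal. The statistic may be nonlinear and nonsymmetric, and the constants $c_i$ are arbitrary. As an application we bound nonlinear statistics of a randomly subsampled benchmark.
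\end{abstract}

\medskip
\noindent\textbf{Keywords:} finite exchangeability, McDiarmid inequality, bounded differences, random permutations, normal domination, sampling without replacement

\medskip
\noindent\textbf{AMS 2020 Subject Classifications:} Primary 60E15; Secondary 60G09, 62D05.

\tableofcontents

\section{Introduction}\label{sec:intro}

McDiarmid's inequality turns a stability property of a statistic into a tail bound. If changing the $i$th argument of $f$ changes its value by at most $c_i$, and the arguments are independent, then $f$ is subgaussian with variance proxy
\[
 v=\frac14\sum_{i=1}^n c_i^2
\]
\cite{hoeffding,mcdiarmid}. Lin, Frei and de la Pe\~na \cite[Theorem 4.2]{lin} carried this over to infinitely exchangeable sequences. If $\Theta$ is the de Finetti measure and $\E[f\mid\Theta]-\E f$ is $\sigma_{\mathrm{mix}}^2$-subgaussian, they show that
\begin{equation}\label{eq:lin}
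 \Pbb\{|f-\E f|\ge t\}\le 2\exp\Big(-\frac{t^2}{2\sigma_{\mathrm{eff}}^2}\Big),
 \qquad \sigma_{\mathrm{eff}}^2=v+\sigma_{\mathrm{mix}}^2 .
\end{equation}

Their argument needs conditional independence, which many exchangeable vectors lack. A shuffled data set, a randomized treatment assignment and a sample drawn without replacement generally have no infinite exchangeable extension. For such vectors, weighted sums are known to satisfy Hoeffding's inequality up to an inflation factor that tends to one \cite{barber,leekim}. For a general statistic, the classical martingale argument gives the proxy $4v$.

In this paper, we show that finite exchangeability is enough. Let $X_1,\dots,X_N$ be exchangeable with empirical measure $\Theta_N$, let $n\le N$, and split $f=f(X_1,\dots,X_n)$ in the manner of \cite{lin}:
\[
 f-\E f=\underbrace{f-\E[f\mid\Theta_N]}_{\text{sampling fluctuation }W}
 +\underbrace{\E[f\mid\Theta_N]-\E f}_{\text{mixture fluctuation }U}.
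\]
Let $K_N$ be the best constant in
\begin{equation}\label{eq:KN}
 \Pbb\{W\ge t\mid\Theta_N\}\le K_N\,\bPhi\big(t/\sqrt v\big),\qquad t\in\R,
\end{equation}
where $\bPhi$ is the standard normal tail. Theorem~\ref{thm:main} states that $K_N$ is bounded and converges to the corresponding best constant $K_\infty<5.7$ for independent variables. Theorem~\ref{thm:mix} restores the mixture term. If $U$ is $\sigma_{\mathrm{mix}}^2$-subgaussian and $N$ is at least an absolute constant $N_0$, then
\[
 \Pbb\{|f-\E f|\ge t\}\le
 2\min\Big\{1,\frac{2.3\,\sigma_{\mathrm{eff}}^2}{t\sqrt v}\Big\}
 \exp\Big(-\frac{t^2}{2\sigma_{\mathrm{eff}}^2}\Big),\qquad t>0 .
\]
This is \eqref{eq:lin} without extendibility, and with an additional factor that decays in $t$. The threshold $N_0$ does not depend on $n$, $f$, $t$, the constants $c_i$ or the law of the data. Some threshold is necessary (Example~\ref{ex:small}), although the one given by our proof is very large.

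The main observation concerns a random permutation with one \emph{spare} position, meaning a position that the statistic ignores. Swapping position $i$ with the spare position costs only $c_i$. The conditional effects of such swaps are nearly differences of a function of one variable, with a total squared error of order $v/N$. This error enters the exponential moment only through its square. Consequently there is always a position that can be revealed at almost the price paid under independence.

We apply the results to statistics whose mixture term vanishes and to random subsets of a fixed benchmark. For $N\ge N_0$, the subsample-vs-full bound of \cite{lin} then needs no model for the item scores, and it extends to nonlinear summaries.

\section{Related Work}

Concentration for random permutations goes back to Maurey \cite{maurey}, who revealed one entry at a time. Changing one entry forces a second entry to change, so the martingale increments have twice their range under independence. Bobkov, Houdr\'e and Tetali \cite{bht} showed that functions on the symmetric group $S_N$ that are $1$-Lipschitz for the Hamming distance have proxy at most $N-1$, whereas $v=N/4$. Yancey \cite{yancey} lowered this bound by an additive constant. He also showed that the optimal proxy exceeds $N/4$, so the independent moment bound cannot hold unchanged. Convex-distance and transport inequalities for permutations and multislices \cite{talagrand,samson,sambale} give subgaussian tails with constants larger than the independent one.

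Sharper results are available for linear statistics. For exchangeable $X_1,\dots,X_N\in[0,1]$ with average $\bar X_N$, Barber \cite{barber} proved
\[
 \E\exp\Big\{\lambda\sum_i a_i(X_i-\bar X_N)\Big\}
 \le\exp\Big\{\frac{\lambda^2}{8}\Big(1+O\Big(\frac{\log N}N\Big)\Big)\sum_i a_i^2\Big\}.
\]
Lee and Kim \cite{leekim} reduced the inflation to $1+3/(2N)+O(N^{-2})$ and showed that it is at least $1+1/N$. Both proofs use linearity. Gottschling and Caprio \cite{gottschling} bound sample means relative to the extreme means of the de Finetti mixture. For symmetric functions of a sample drawn without replacement, El-Yaniv and Pechyony \cite{elyaniv} and Cortes et al.\ \cite{cortes} obtained a finite-population correction in the spirit of Serfling \cite{serfling}; we compare with their bound in Section~\ref{sec:apps}. Our results need neither linearity nor symmetry, and the exponent in our tail bounds has no inflation.

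Under independence, Pinelis \cite{pinelis} replaced the exponential in McDiarmid's inequality by a constant multiple of the Gaussian tail. Inequality \eqref{eq:KN} extends his theorem to finite exchangeability.

Our proofs borrow several ideas. Averaging over the order of exposure, and the harmonic sum that it produces, appear in \cite{barber}. The decomposition \eqref{eq:hodge} is the least-squares decomposition of paired comparisons \cite{jiang}, and Lemma~\ref{lem:residual} uses an eigenfunction of the star-transposition walk \cite{flatto}. Lemma~\ref{lem:quantile} adapts Bobkov's isoperimetric inequality \cite{bobkov} in the martingale form of Barthe and Maurey \cite{barthe}. Induction directly on a Gaussian tail bound, as in Proposition~\ref{prop:gauss}, was used for Rademacher sums by Bobkov, G\"otze and Houdr\'e \cite{bgh}. The new ingredient is the one-step estimate of Proposition~\ref{prop:step}, which is accurate enough for these methods to work on permutations.

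\section{Setup}\label{sec:setup}

Write $[m]=\{1,\dots,m\}$. Let $Z$ be standard normal, with density $\varphi$, distribution function $\Phi$ and tail $\bPhi=1-\Phi$. We use the standard bounds $\varphi(x)/(1+x)\le\bPhi(x)\le\varphi(x)/x$ for $x>0$. Unless stated otherwise, $C$ and the constants implied by $O(\cdot)$ are absolute.

\paragraph{Finite exchangeability.}
Random variables take values in standard Borel spaces. A vector $(X_1,\dots,X_N)$ is exchangeable if permuting its coordinates preserves its law. Given $\Theta_N=N^{-1}\sum_i\delta_{X_i}$, it is a uniformly random ordering of the atoms of $\Theta_N$, counted with multiplicity \cite[Section 5]{aldous}. Hence
\begin{equation}\label{eq:ustat}
 \E[f(X_1,\dots,X_n)\mid\Theta_N]=\frac1{N!}\sum_{\pi\in S_N}f(X_{\pi_1},\dots,X_{\pi_n}).
\end{equation}
In particular, this centering is a known function of $X_1,\dots,X_N$.

\paragraph{Bounded differences.}
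Throughout, $f$ is measurable and changes by at most $c_i$ when only its $i$th argument changes, and $v=\frac14\sum_i c_i^2$.

\begin{theorem}[Pinelis {\cite[Theorem 4.2]{pinelis}}]\label{thm:pinelis}
If the arguments of $f$ are independent and $v>0$, then
$\Pbb\{f-\E f\ge t\}\le 5!\,(e/5)^5\,\bPhi(t/\sqrt v)$ for all $t\in\R$.
\end{theorem}

\begin{definition}[Best constants]
Let $K_\infty$ be the smallest constant that can replace $5!\,(e/5)^5=5.699\ldots$ in Theorem~\ref{thm:pinelis}, uniformly in the number of arguments. Let $K_N$ be the smallest constant such that \eqref{eq:KN} holds almost surely for all exchangeable vectors of length $N$, all $n\le N$, and all $f$ and $(c_i)$ with $v>0$.
\end{definition}

A single fair sign shows that $K_\infty\ge1/(2\bPhi(1))>3.15$.

\paragraph{Functions of a permutation.}
For $0\le n\le m$, let $\Lip_m(c_1,\dots,c_n)$ be the set of functions $g:S_m\to\R$ with
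\[
 |g(\pi)-g(\pi')|\le\sum_{i=1}^n c_i\,\mathbf 1\{\pi_i\ne\pi_i'\}.
\]
We call $i$ a position and $\pi_i$ its label. The last $m-n$ positions are \emph{spare}. Expectations of $g$ refer to a uniform permutation $\pi$. Conditioning on $\pi_i=a$, where $i\le n$, gives after relabeling a function in $\Lip_{m-1}((c_j)_{j\ne i})$. The number of spare positions does not change.

\paragraph{Entropy.}
For a function $u$ on $[m]$ or $[m]^2$, let $\av u$ be its uniform average, and let $\|u\|^2=\av{u^2}$. A density is a positive function $p$ on $[m]$ with $\av p=1$. Put $H(p\mid q)=\av{p\log(p/q)}$. We use the fourth-order form of Pinsker's inequality \cite{fedotov},
\begin{equation}\label{eq:pinsker}
 H(p\mid q)\ge2T^2+\tfrac49T^4,\qquad T=\tfrac12\av{|p-q|},
\end{equation}
and the classical bound
\begin{equation}\label{eq:quadratic}
 H(p\mid q)\ge\tfrac12\av{(p-q)^2/\omega},\qquad\omega=(p+2q)/3 .
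\end{equation}
The latter follows by applying Jensen's inequality in the identity
$p\log(p/q)-p+q=(p-q)^2\int_0^1\frac{1-s}{q+s(p-q)}\,ds$.

\section{Revealing one position of a random permutation}\label{sec:step}

In this section $g\in\Lip_m(c_1,\dots,c_n)$ with $1\le n<m$, so position $m$ is spare. Define
\[
 M_i(a)=\E[g\mid\pi_i=a]-\E g,\qquad i,a\in[m].
\]
Then $\av{M_i}=0$, $\sum_{i=1}^mM_i=0$, and $M_i=M_m$ for $i>n$. Exchanging the labels $a\ne b$ maps $\{\pi_i=a\}$ onto $\{\pi_i=b\}$. It changes position $i$ and one uniformly distributed other position. For $i\le n$, the oscillation of $M_i$ is thus at most $c_i+(m-1)^{-1}\sum_jc_j$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:osc}
 \max|M_i|\le\max M_i-\min M_i\le b_i:=c_i+2\sqrt{v/n}\le2\max_jc_j,
 \qquad\sum_{i=1}^nb_i^4\le16\sum_{i=1}^nc_i^4 .
\end{equation}
Hoeffding's lemma with these ranges loses a factor of four. We use the spare position to recover it.

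\subsection{Swaps with a spare position}

For an antisymmetric function $D$ on $[m]^2$, define its \emph{score} $G$ and \emph{residual} $R$ by
\begin{equation}\label{eq:hodge}
 G(a)=\frac1m\sum_bD(a,b),\qquad D(a,b)=G(a)-G(b)+R(a,b).
\end{equation}
The residual is antisymmetric and has zero row and column sums. In particular, $\av{DR}=\|R\|^2$. For $i\le n$, set $D_i(a,a)=0$ and
\[
 D_i(a,b)=\E[g\mid\pi_i=a,\pi_m=b]-\E[g\mid\pi_i=b,\pi_m=a],\qquad a\ne b.
\]
Then $|D_i|\le c_i$, and the score of $D_i$ is $\frac{m-1}m(M_i-M_m)$. Let $R_i$ be its residual.

\begin{lemma}[The residuals are small]\label{lem:residual}
We have $\sum_{i=1}^n\|R_i\|^2\le16v/m$.
\end{lemma}

\begin{proof}
For $m=2$ the residual vanishes, so let $m\ge3$. Put
\[
 S=\sum_{i=1}^n\|R_i\|^2,\qquad Y(\pi)=\sum_{i=1}^nR_i(\pi_i,\pi_m).
\]
By antisymmetry,
\[
 \E[gY]=\frac{m}{2(m-1)}\sum_i\av{D_iR_i}=\frac{m}{2(m-1)}S.
\]
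For distinct $i,j\le n$, the zero column sums give
$\E[R_j(\pi_j,\pi_m)\mid\pi_i,\pi_m]=-R_j(\pi_i,\pi_m)/(m-2)$. Therefore
\[
 \E Y^2=\frac m{m-1}\Big(S-\frac{\|\sum_iR_i\|^2-S}{m-2}\Big)\le\frac m{m-2}S .
\]

For $j<m$, let $\pi^j$ be $\pi$ with the entries in positions $j$ and $m$ exchanged. Consider the $i$th summand of $Y(\pi^j)$. For $j=i$ it equals $-R_i(\pi_i,\pi_m)$. For $j\ne i$ it equals $R_i(\pi_i,\pi_j)$, and these terms also add up to $-R_i(\pi_i,\pi_m)$. Hence
$\sum_{j<m}\{Y(\pi)-Y(\pi^j)\}=(m+1)Y(\pi)$. Each map $\pi\mapsto\pi^j$ is a measure-preserving involution, so
\[
 (m+1)\E[gY]=\E\Big[Y(\pi)\sum_{j<m}\{g(\pi)-g(\pi^j)\}\Big]\le(\E Y^2)^{1/2}\sum_{j=1}^nc_j .
\]
Combining these estimates gives
\[
 S\le\frac{4(m-1)^2}{m(m-2)(m+1)^2}\Big(\sum_jc_j\Big)^2
 \le\frac4{m^2}\Big(\sum_jc_j\Big)^2\le\frac{16v}m.\qedhere
\]
\end{proof}

If $|D|\le d$ and $R=0$, then $G$ has range at most $d$, and the next lemma is a dual form of Hoeffding's lemma. Its point is that a nonzero residual costs only $\|R\|^2$. An error of order $d\|R\|$ would not suffice for our argument.

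\begin{lemma}[A stable Hoeffding lemma]\label{lem:stable}
For every $B\ge1$ there are $\eta_B,C_B>0$ with the following property. If $D$ is antisymmetric with $|D|\le d\le B$, and $p,q\le B$ are densities, then
\begin{equation}\label{eq:stable}
 \av{(p-q)G}-H(p\mid q)-H(q\mid1)\le\frac{d^2}8-\eta_Bd^4+C_B\|R\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Put
\[
 u=p-q,\qquad T=\tfrac12\av{|u|}\le1,\qquad z=\big\||u|-2T\big\|,\qquad
 \Delta=H(p\mid q)+H(q\mid1)-2T^2.
\]
The left side of \eqref{eq:stable} is $\av{uG}-2T^2-\Delta$, and \eqref{eq:pinsker} gives $\Delta\ge\frac49T^4+H(q\mid1)$.

We first bound $z$ in terms of $\Delta$. With $\omega=q+u/3$,
\[
 \av{u^2/\omega}=4T^2+\av{(|u|-2T\omega)^2/\omega}.
\]
Thus \eqref{eq:quadratic}, applied to $(p,q)$ and to $(q,1)$, shows that $\||u|-2T\omega\|$ and $\|q-1\|$ are both at most $\sqrt{2B\Delta}$. Now
\[
 |u|-2T=(|u|-2T\omega)+2T(q-1)+\tfrac23Tu,\qquad\|u\|\le2T+z .
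\]
Hence $z\le3\sqrt{2B\Delta}+\frac43T^2+\frac23z$. Since $\frac43T^2\le2\sqrt\Delta$,
\[
 z\le C_1\sqrt\Delta,\qquad C_1=9\sqrt{2B}+6 .
\]

Suppose that $\Delta\ge14T^2$. Since $|G|\le d$, the left side of \eqref{eq:stable} is at most $2dT-16T^2\le d^2/16$. This suffices because $d\le B$.

Suppose instead that $\Delta<14T^2$. Then $T>0$ and $\|u\|\le(2+4C_1)T$. Multiply the second identity in \eqref{eq:hodge} by $u^+(a)u^-(b)$ and average over $(a,b)$. As $\av{u^+}=\av{u^-}=T$, this gives
\[
 T\av{uG}\le dT^2-\av{u^+(a)u^-(b)R(a,b)}.
\]
Substitute $u^\pm=(|u|\pm u)/2$. The symmetric terms vanish against $R$, and $R$ has zero row sums, so
\[
 \av{u^+(a)u^-(b)R(a,b)}=\tfrac12\av{u(a)\,(|u(b)|-2T)\,R(a,b)} .
\]
The right side has absolute value at most $\frac12\|u\|\,z\,\|R\|$. Therefore
\[
 \av{uG}\le dT+(1+2C_1)C_1\sqrt\Delta\,\|R\|\le dT+\Delta/2+C_B\|R\|^2 .
\]
The left side of \eqref{eq:stable} is then at most
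\[
 \frac{d^2}8-2\Big(T-\frac d4\Big)^2-\frac29T^4+C_B\|R\|^2 .
\]
If $T\le d/8$, the first subtracted term is at least $d^2/32\ge d^4/(32B^2)$. Otherwise the second is at least $\frac29(d/8)^4$.
\end{proof}

\begin{proposition}[One-step inequality]\label{prop:step}
There are absolute constants $A>0$ and $\eta\in(0,1/16]$ with the following property. Suppose that $|D_i|\le d_i\le c_i$ for $i\le n$. If $\max_ic_i\le64$, then
\begin{equation}\label{eq:step}
 \sum_{i=1}^n\log\av{e^{M_i}}\le\frac18\sum_{i=1}^nd_i^2-\eta\sum_{i=1}^nd_i^4+\frac{Av}{2m}.
\end{equation}
With no restriction on the size of the $c_i$,
\begin{equation}\label{eq:stepvar}
 \sum_{i=1}^n\|M_i\|^2\le\frac14\sum_{i=1}^nd_i^2+\frac{Av}m .
\end{equation}
\end{proposition}

\begin{proof}
Let $p_i=e^{M_i}/\av{e^{M_i}}$ for $i\le n$, let $p_i=1$ for $i>n$, and put $q=m^{-1}\sum_{i\le m}p_i$. By \eqref{eq:osc}, all these densities are at most $B=e^{128}$. We have $\sum_{i\le m}M_i=0$ and $\sum_{i\le m}(p_i-q)=0$. Hence
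\begin{align*}
 \sum_{i=1}^n\log\av{e^{M_i}}
 &=\sum_{i=1}^m\big\{\av{p_iM_i}-H(p_i\mid1)\big\}\\
 &=\sum_{i=1}^m\big\{\av{(p_i-q)(M_i-M_m)}-H(p_i\mid q)-H(q\mid1)\big\}.
\end{align*}
The terms with $i>n$ are nonpositive. For $i\le n$, apply Lemma~\ref{lem:stable} to $\theta D_i$, where $\theta=m/(m-1)\le2$. Its score is $M_i-M_m$, so the sum is at most
\[
 \frac{\theta^2}8\sum_id_i^2-\eta_B\sum_id_i^4+4C_B\sum_i\|R_i\|^2 .
\]
Now \eqref{eq:step} follows from $\theta^2\le1+6/m$ and Lemma~\ref{lem:residual}. To obtain \eqref{eq:stepvar}, apply \eqref{eq:step} to $sg$, divide by $s^2/2$ and let $s\downarrow0$.
\end{proof}

The constants $A$ and $\eta$ are fixed from now on. We take $d_i=c_i$ except in Lemma~\ref{lem:quantile}.

\subsection{An exponential moment bound}

Define the inflated proxy
\[
 V=(1+\varepsilon_{n,m})v,\qquad\varepsilon_{n,m}=\frac An\sum_{j=m-n+1}^m\frac1j,
\]
with $\varepsilon_{0,m}=0$. For $n\ge1$,
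\begin{equation}\label{eq:eps}
 \varepsilon_{n,m}\le\min\Big\{\frac An\log\frac m{m-n},\ \frac{A\log m}{m-1},\ \frac A{m-n+1}\Big\}.
\end{equation}
After position $i\le n$ is revealed, the inflated proxy becomes $V_i=(1+\varepsilon_{n-1,m-1})(v-c_i^2/4)$. Since $n\varepsilon_{n,m}=(n-1)\varepsilon_{n-1,m-1}+A/m$, the decrement is
\[
 w_i:=V-V_i=\frac{c_i^2}4+\varepsilon_{n-1,m-1}\Big(\frac{c_i^2}4-\frac vn\Big)+\frac{Av}{mn}.
\]
It follows that
\begin{equation}\label{eq:w}
 \sum_{i=1}^nw_i=\Big(1+\frac Am\Big)v,\qquad|w_i|\le(1+A)b_i^2,\qquad
 w_i\ge\frac{c_i^2}4\ \text{ if }c_i=\max_jc_j .
\end{equation}

\begin{proposition}[Moment bound with a fourth-order gain]\label{prop:mgf}
Let $\rho(c)=c^4/(1+c^2)$. If $0\le n<m$ and $g\in\Lip_m(c_1,\dots,c_n)$, then
\[
 \log\E e^{\lambda(g-\E g)}\le\frac{\lambda^2V}2-\eta\sum_{i=1}^n\rho(\lambda c_i),\qquad\lambda\in\R .
\]
In particular, $\Var g\le V$.
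\end{proposition}

\begin{proof}
By scaling, take $\lambda=1$. We induct on $n$; for $n=0$ the function is constant. By the induction hypothesis applied conditionally on $\pi_i$, it suffices to find one $i\le n$ with
\[
 \log\av{e^{M_i}}\le w_i/2-\eta\rho(c_i).
\]
If $\max_jc_j<32$, the sum of these $n$ inequalities holds by \eqref{eq:step} and \eqref{eq:w}, so one of them holds. Otherwise choose $i$ with the largest $c_i$. Then \eqref{eq:osc} and \eqref{eq:w} give
$\log\av{e^{M_i}}\le2c_i\le c_i^2/16\le w_i/2-\eta\rho(c_i)$.
\end{proof}

\section{From exponential moments to Gaussian tails}\label{sec:gauss}

We first compare $g$ with a function of independent variables, up to a small additive error in probability. We then convert the additive error into a relative one.

\subsection{Comparison with independent variables}

Write $Q(z)=\inf\{y:\Pbb(g\le y)\ge\Phi(z)\}$, so that $Q(Z)$ has the law of $g$.

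\begin{lemma}[Quantiles when all constants are small]\label{lem:quantile}
For all $r,\beta>0$ there is $\delta>0$ with the following property. If $g\in\Lip_m(c_1,\dots,c_n)$, $v\le1$, all $c_i\le\delta$ and $m-n\ge1/\delta$, then
\[
 Q(z')-Q(z)\le\sqrt v\,(z'-z)+\beta,\qquad-r\le z\le z'\le r .
\]
\end{lemma}

\begin{proof}
Let $I=\varphi\circ\Phi^{-1}$, which satisfies $II''=-1$. Fix $\gamma\in(0,\Phi(-r)/2)$ and a smooth nondecreasing function $\chi$ that equals $\gamma$ on $(-\infty,-\gamma]$ and $1-\gamma$ on $[\gamma,\infty)$. Put $h=\chi(g)$ and $\ell=\chi'(g)+\gamma$. We claim that if $\delta$ is small enough in terms of $\chi$, then
\begin{equation}\label{eq:bobkov}
 \sqrt{I(\E h)^2+s(\E\ell)^2}\le\E\sqrt{I(h)^2+(s+v)\ell^2}\qquad\text{for all }s\ge0 .
\end{equation}

We induct on $n$, the case $n=0$ being trivial. The function $h$ has constants $\|\chi'\|_\infty c_i$. Let $M_i^h$ and $D_i^h$ be the associated quantities from Section~\ref{sec:step}. Two swaps turn a uniform permutation into one that is uniform on $\{\pi_i=a,\pi_m=b\}$, and they change $g$ by at most $4\delta$. Hence
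\[
 |D_i^h(a,b)|\le c_i\big(\E[\chi'(g)\mid\pi_i=a,\pi_m=b]+\delta\|\chi''\|_\infty\big)
 \le c_i\big(\E\chi'(g)+5\delta\|\chi''\|_\infty\big).
\]
Apply \eqref{eq:stepvar} to $h$, with $d_i$ the minimum of this bound and $\|\chi'\|_\infty c_i$. Since $m\ge1/\delta$, some $i\le n$ satisfies
\[
 \|M_i^h\|^2\le\frac{c_i^2}4\big\{(\E\chi'(g))^2+C_\chi\delta\big\},
\]
where $C_\chi$ denotes constants that depend only on $\chi$. By \eqref{eq:osc}, $|M_i^h|\le2\delta\|\chi'\|_\infty$. Taylor's formula for $I$ on $[\gamma,1-\gamma]$, together with the inequality $x^2\ge y^2+2y(x-y)$, gives
\[
 \av{I(\E h+M_i^h)}^2\ge I(\E h)^2-(1+C_\chi\delta)\|M_i^h\|^2
 \ge I(\E h)^2-\frac{c_i^2}4(\E\ell)^2 .
\]
The last step holds for small $\delta$ because $(\E\ell)^2\ge(\E\chi'(g))^2+\gamma^2$. By convexity of the Euclidean norm, the left side of \eqref{eq:bobkov} is therefore at most
\[
 \E\sqrt{I(\E[h\mid\pi_i])^2+(s+c_i^2/4)\,\E[\ell\mid\pi_i]^2}.
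\]
The induction hypothesis, applied conditionally on $\pi_i$, proves \eqref{eq:bobkov}.

Now take $s=0$ and replace $g$ by $y-g$. With $F(y)=\E\chi(y-g)$, we obtain
\[
 I(F(y))\le\E I(\chi(y-g))+\sqrt v\,F'(y)+\gamma .
\]
Let $\mathcal J=[Q(z)+\gamma,Q(z')-\gamma]$. If $\mathcal J$ is empty, then $Q(z')-Q(z)\le2\gamma$. Otherwise $\Phi(z)-\gamma\le F\le\Phi(z')+\gamma$ on $\mathcal J$, and so $I(F)\ge\kappa:=I(\Phi(-r)/2)$ there. Divide by $I(F)$ and integrate over $\mathcal J$. Since $I\le1$, and $I\circ\chi=I(\gamma)$ outside $[-\gamma,\gamma]$, this yields
\[
 |\mathcal J|\Big(1-\frac{I(\gamma)+\gamma}\kappa\Big)
 \le\sqrt v\,\big\{\Phi^{-1}(\Phi(z')+\gamma)-\Phi^{-1}(\Phi(z)-\gamma)\big\}+\frac{2\gamma}\kappa .
\]
As $\gamma\downarrow0$, the expression in braces tends to $z'-z$ uniformly on $[-r,r]^2$. Choose $\gamma$ small in terms of $r$ and $\beta$, then $\chi$, and then $\delta$.
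\end{proof}

\begin{lemma}[Additive comparison]\label{lem:additive}
For every $\tau>0$ there is an integer $k\ge1$ such that every $g\in\Lip_m(c_1,\dots,c_n)$ with $m-n\ge k$ and $v>0$ satisfies
\[
 \Pbb\{g-\E g\ge x\sqrt v\}\le K_\infty\bPhi(x)+\tau,\qquad x\in\R .
\]
\end{lemma}

\begin{proof}
Normalize $v=1$. Fix $\beta\in(0,1/4)$, define $r$ by $2\bPhi(r)=\beta$, and take $\delta$ from Lemma~\ref{lem:quantile} for $r+1$ and $\beta$. Below, $k$ is taken large in terms of $\beta$ only. Let
\[
 L=\{i\le n:c_i>\delta\},\qquad v'=\frac14\sum_{i\notin L}c_i^2,\qquad
 d(y,y')=\sum_{i\in L}c_i\mathbf 1\{y_i\ne y_i'\}.
\]
Then $|L|\le4/\delta^2$. For injective $y\in[m]^L$, let $Q_y$ be the function $Q$ for the conditional law of $g$ given $(\pi_i)_{i\in L}=y$. Lemma~\ref{lem:quantile} applies to each $Q_y$, with $v'$ in place of $v$.

For injective $y,y'$, choose a permutation $\nu$ of the labels that maps $y$ to $y'$ and fixes every label occurring in neither. If $\pi$ has the conditional law given $y$, then $\nu\circ\pi$ has the conditional law given $y'$. Outside $L$, they differ only at the positions of at most $|L|$ specified labels. Each of these positions is uniform on $[m]\setminus L$. Thus
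\[
 |g(\pi)-g(\nu\circ\pi)|\le d(y,y')+\xi,\qquad\xi\ge0,\qquad
 \E\xi\le\frac{2|L|}{\sqrt{m-|L|}}\le\frac{2|L|}{\sqrt k}.
\]
For large $k$, we have $\Pbb\{\xi>\beta\}\le\Phi(z+\beta)-\Phi(z)$ whenever $|z|\le r$. Hence $Q_y(z)\le Q_{y'}(z+\beta)+d(y,y')+\beta$. Lemma~\ref{lem:quantile} then gives
\begin{equation}\label{eq:almostlip}
 Q_y(z)\le Q_{y'}(z')+d(y,y')+\sqrt{v'}\,|z-z'|+3\beta,\qquad|z|,|z'|\le r .
\end{equation}

On all of $[m]^L\times\R$, define
\[
 f^*(y,z)=\inf\big\{Q_{y'}(z')+d(y,y')+\sqrt{v'}\,|z-z'|:\ y'\text{ injective},\ |z'|\le r\big\}.
\]
This function is $1$-Lipschitz for $d(y,y')+\sqrt{v'}|z-z'|$. Let $Y$ be uniform on $[m]^L$ and independent of $Z$, and let $Z_j$ be $j^{-1/2}$ times a sum of $j$ further independent fair signs. Then $f^*(Y,Z_j)$ is a bounded-difference function of independent variables with proxy $1$. As $j\to\infty$, its law and its mean converge to those of $g^*:=f^*(Y,Z)$. Consequently
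\[
 \Var g^*\le1,\qquad\Pbb\{g^*-\E g^*\ge x\}\le K_\infty\bPhi(x)\quad\text{for all }x .
\]

Let $Y'=Y$ if $Y$ is injective, and otherwise let $Y'$ be an independent uniform injective tuple. Then $Q_{Y'}(Z)$ has the law of $g$. Put $\Xi=Q_{Y'}(Z)-g^*$. By \eqref{eq:almostlip}, $0\le\Xi\le3\beta$ on the event $\mathcal E=\{Y\text{ injective},\ |Z|\le r\}$. For large $k$ we have $\Pbb(\mathcal E^c)\le2\beta$. We also have $\Var g\le4$, by Proposition~\ref{prop:mgf} and \eqref{eq:eps}, and so $\Var\Xi\le9$. By the Cauchy--Schwarz inequality,
\[
 |\E[\Xi\mid\mathcal E]-\E\Xi|=\frac{|\E[(\Xi-\E\Xi)\mathbf 1_{\mathcal E^c}]|}{\Pbb(\mathcal E)}\le9\sqrt\beta .
\]
Hence $\Xi-\E\Xi\le12\sqrt\beta$ on $\mathcal E$, and
\[
 \Pbb\{g-\E g\ge x\}\le K_\infty\bPhi(x-12\sqrt\beta)+2\beta\le K_\infty\bPhi(x)+C\sqrt\beta .
\]
Choose $\beta$ with $C\sqrt\beta\le\tau$.
\end{proof}

\subsection{A relative bound at all deviations}

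\begin{proposition}[Gaussian tails with spare positions]\label{prop:gauss}
For every $K>K_\infty$ there is an integer $k\ge1$ such that every $g\in\Lip_m(c_1,\dots,c_n)$ with $m-n\ge k$ and $v>0$ satisfies
\[
 \Pbb\{g-\E g\ge t\}\le K\,\bPhi\big(t/\sqrt V\big),\qquad t\in\R .
\]
\end{proposition}

\begin{proof}
Let $x_0$ be a large absolute constant, determined below. Take $k$ from Lemma~\ref{lem:additive} with $\tau=(K-K_\infty)\bPhi(x_0)$, and put $x=t/\sqrt V$. The claim holds for $x\le0$ because $K>2$. It holds for $0<x\le x_0$ by Lemma~\ref{lem:additive}, because $V\ge v$.

For $x>x_0$ we induct on $n$; the case $n=0$ is vacuous. Multiply $g$, $t$ and the $c_i$ by $t/V$, so that $t=V=x^2$.

\emph{Case 1: the largest constant $c_i$ is at least $32$.} By \eqref{eq:osc} and \eqref{eq:w}, for every label $a$,
\[
 t-M_i(a)\ge x^2-2c_i>x^2-c_i^2/8\ge x\sqrt{x^2-c_i^2/4}\ge x\sqrt{V_i}.
\]
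Given $\pi_i=a$, the probability of $\{g-\E g\ge t\}$ is zero if $V_i=0$. Otherwise it is at most $K\bPhi(x)$ by induction.

\emph{Case 2: all $c_i<32$.} All points $(M_i(a),w_i)$ lie in the fixed box $|y|\le64$, $|w|\le64^2(1+A)$. In particular, $V_i=x^2-w_i>0$ if $x_0$ is large. Put $\zeta=x^{-2}$ and define on this box
\[
 F_\zeta(y,w)=\frac1{\bPhi(x)}\,\bPhi\Big(\frac{x^2-y}{\sqrt{x^2-w}}\Big).
\]
By induction, $\Pbb\{g-\E g\ge t\}\le K\bPhi(x)\av{F_\zeta(M_i,w_i)}$ for every $i\le n$. It therefore suffices to prove
\begin{equation}\label{eq:goal}
 \sum_{i=1}^n\log\av{F_\zeta(M_i,w_i)}\le0 .
\end{equation}

We first show that the slack in the one-step inequality controls the second and third moments. Put
\begin{gather*}
 \alpha_2=\sum_{i\le n}(w_i-\|M_i\|^2),\qquad\alpha_3=\sum_{i\le n}\av{M_i^3},\qquad\alpha_4=\sum_{i\le n}c_i^4,\\
 \Lambda(s)=\sum_{i\le n}\Big(\frac{s^2w_i}2-\log\av{e^{sM_i}}\Big).
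\end{gather*}
Proposition~\ref{prop:step}, applied to $g$ and $2g$, and \eqref{eq:w} give $\alpha_2\ge0$, $\Lambda(1)\ge\eta\alpha_4$ and $\Lambda(2)\ge0$. By Taylor's formula and \eqref{eq:osc},
\[
 \Lambda(s)=\frac{s^2}2\alpha_2-\frac{s^3}6\alpha_3+O(\alpha_4),\qquad s=1,2.
\]
Thus $2\alpha_2=8\Lambda(1)-\Lambda(2)+O(\alpha_4)$ and $\alpha_3=3\alpha_2-6\Lambda(1)+O(\alpha_4)$. It follows that
\begin{equation}\label{eq:slack}
 \alpha_2+|\alpha_3|+\alpha_4\le C\Lambda(1).
\end{equation}

Next we compare $F_\zeta$ with $F_0(y,w):=e^{y-w/2}$. For $z>0$ we have $\bPhi(z)=z^{-1}\varphi(z)J(z^{-2})$, where $J(s)=\int_0^\infty e^{-u-su^2/2}\,du$ is positive and smooth on $[0,\infty)$. Hence
\[
 F_\zeta(y,w)=\exp\Big(y-\frac w2-\frac{\zeta(y-w)^2}{2(1-\zeta w)}\Big)\,
 \frac{\sqrt{1-\zeta w}}{1-\zeta y}\,
 \frac1{J(\zeta)}\,J\Big(\frac{\zeta(1-\zeta w)}{(1-\zeta y)^2}\Big).
\]
This is jointly smooth in $(\zeta,y,w)$ for small $\zeta\ge0$. So $\Psi=F_\zeta-F_0$ and its derivatives in $(y,w)$ of order at most four are $O(\zeta)$ on the box. Both $F_\zeta$ and $F_0$ equal $1$ at the origin and solve $\partial_wF+\frac12\partial_y^2F=0$. Expand $\Psi$ at the origin, and use $\av{M_i}=0$, $|M_i|\le b_i\le64$ and $w_i=O(b_i^2)$. This gives
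\[
 \av{\Psi(M_i,w_i)}=\partial_w\Psi(0,0)\,(w_i-\|M_i\|^2)+\tfrac16\partial_y^3\Psi(0,0)\,\av{M_i^3}+O(\zeta b_i^4).
\]
In particular, this average is $O(\zeta b_i^2)$. Also $\av{F_0(M_i,w_i)}^{-1}=1+O(b_i^2)$. By concavity of the logarithm,
\[
 \log\av{F_\zeta(M_i,w_i)}\le\log\av{F_0(M_i,w_i)}+\av{\Psi(M_i,w_i)}+O(\zeta b_i^4).
\]
Summing over $i$, and using \eqref{eq:osc} and \eqref{eq:slack}, we obtain
\[
 \sum_{i=1}^n\log\av{F_\zeta(M_i,w_i)}\le-\Lambda(1)+C\zeta(\alpha_2+|\alpha_3|+\alpha_4)\le-(1-C'\zeta)\Lambda(1),
\]
with $C'$ absolute. This proves \eqref{eq:goal} once $x_0^2\ge C'$.
\end{proof}

\section{A bounded-difference inequality under finite exchangeability}\label{sec:main}

We now remove both the spare positions and the inflation. At moderate deviations their effect on the Gaussian tail is negligible. At large deviations it is absorbed by the fourth-order gain in Proposition~\ref{prop:mgf}.

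\begin{theorem}[Bounded differences for finitely exchangeable sequences]\label{thm:main}
There are absolute constants $A$, $C$ and $N_0$ with the following properties. Let $X_1,\dots,X_N$ be exchangeable and let $1\le n\le N$. Let $f=f(X_1,\dots,X_n)$ have bounded-difference constants $c_1,\dots,c_n$ with $v=\frac14\sum_ic_i^2>0$, and put $W=f-\E[f\mid\Theta_N]$.
\begin{enumerate}
\item[(a)] For all $\lambda\in\R$,
\[
 \E[e^{\lambda W}\mid\Theta_N]\le(1+CN^{-1/3})\,e^{\lambda^2v/2}.
\]
If $n<N$, then also
\[
 \E[e^{\lambda W}\mid\Theta_N]\le\exp\Big\{\frac{\lambda^2v}2\Big(1+\frac An\log\frac N{N-n}\Big)\Big\}.
\]
\item[(b)] The best constants $K_N$ in the inequality
\[
 \Pbb\{W\ge t\mid\Theta_N\}\le K_N\bPhi(t/\sqrt v),\qquad t\in\R,
\]
satisfy $\sup_NK_N<\infty$ and $\lim_{N\to\infty}K_N=K_\infty$.
\item[(c)] If $N\ge N_0$, then $K_N\le5.7$ and
\[
 \Pbb\{W\ge t\mid\Theta_N\}\le\exp\Big(-\frac{2t^2}{\sum_ic_i^2}\Big),\qquad t\ge0 .
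\]
\end{enumerate}
\end{theorem}

\begin{proof}
Condition on $\Theta_N$ and list its atoms as $x_1,\dots,x_N$. Then $W$ has the law of $g-\E g$, where $g(\pi)=f(x_{\pi_1},\dots,x_{\pi_n})$ belongs to $\Lip_N(c_1,\dots,c_n)$. The upper bounds use nothing else about $g$. The second inequality in (a) follows from Proposition~\ref{prop:mgf} and \eqref{eq:eps}.

For the remaining upper bounds, normalize $v=1$, put $c_i=0$ for $i>n$, and reorder the positions so that $c_1\ge\dots\ge c_N$. Then $|W|\le\sum_ic_i\le2\sqrt N$. For each fixed $N$ this gives $K_N\le1/\bPhi(2\sqrt N)$ and $\lambda W\le\lambda^2/2+2N$. We may therefore assume that $N$ is large. For $1\le k<N$, define
\[
 g_k(\pi)=\min_{\pi'}\Big\{g(\pi')+\sum_{i\le N-k}c_i\mathbf 1\{\pi_i\ne\pi_i'\}\Big\}.
\]
Then
\begin{equation}\label{eq:freeze}
 g_k\in\Lip_N(c_1,\dots,c_{N-k}),\qquad0\le g-g_k\le\sum_{i>N-k}c_i\le\frac{2k}{\sqrt N}.
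\end{equation}
The inflated proxy of $g_k$ is at most $1+\varepsilon$, where $\varepsilon=A\log N/(N-1)$.

\emph{Part (a).} Replacing $g$ by $-g$ if necessary, take $\lambda\ge0$. Apply Proposition~\ref{prop:mgf} to $g_1$, and add the nonnegative quantity $\lambda^2c_N^2/8-\eta\rho(\lambda c_N)$ to the bound. The Cauchy--Schwarz inequality gives $\sum_{i\le N}\rho(\lambda c_i)\ge16\lambda^4/(N+4\lambda^2)$. Together with \eqref{eq:freeze}, this yields
\begin{equation}\label{eq:master}
 \log\E e^{\lambda W}-\frac{\lambda^2}2\le\frac{2\lambda}{\sqrt N}+\frac{\varepsilon\lambda^2}2-\frac{\eta\lambda^4}{N+\lambda^2}.
\end{equation}
For $\lambda\ge\sqrt N$, the right side is at most $\lambda^2(2/N+\varepsilon/2-\eta/2)\le0$. For $\lambda\le\sqrt N$, it is at most
\[
 \Big(\frac{2\lambda}{\sqrt N}-\frac{\eta\lambda^4}{4N}\Big)+\Big(\frac{\varepsilon\lambda^2}2-\frac{\eta\lambda^4}{4N}\Big)
 \le CN^{-1/3}+CN\varepsilon^2=O(N^{-1/3}).
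\]

\emph{Part (b).} Fix $K>K_\infty$ and take $k$ from Proposition~\ref{prop:gauss}. We bound $\Pbb\{W\ge x\}/\bPhi(x)$. This ratio is at most $2$ for $x\le0$, and it is zero for $x>2\sqrt N$.

Let $0\le x\le N^{1/3}$ and put $x'=(x-2k/\sqrt N)^+/\sqrt{1+\varepsilon}$. Proposition~\ref{prop:gauss} and \eqref{eq:freeze} give $\Pbb\{W\ge x\}\le K\bPhi(x')$; this is trivial when $x'=0$. Since $\varphi(z)/\bPhi(z)\le1+z$ for $z\ge0$,
\[
 \log\frac{\bPhi(x')}{\bPhi(x)}\le(1+x)\Big(\frac{2k}{\sqrt N}+\varepsilon x\Big),
\]
which tends to zero uniformly on this range.

Let $N^{1/3}\le x\le2\sqrt N$. Markov's inequality and \eqref{eq:master} with $\lambda=x$ give
\[
 \frac{\Pbb\{W\ge x\}}{\bPhi(x)}\le\sqrt{2\pi}\,(1+2\sqrt N)\exp\Big(4+2N\varepsilon-\frac{\eta N^{1/3}}5\Big).
\]
This tends to zero because $N\varepsilon=O(\log N)$. All these estimates are uniform in $g$, and $K>K_\infty$ was arbitrary. Hence $\limsup_NK_N\le K_\infty$.

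For the reverse inequality, fix a function $f$ of $n$ independent variables. Writing each variable as a function of a uniform variable, we may assume that they are the first $n$ terms of an i.i.d.\ sequence. The $U$-statistic \eqref{eq:ustat} has a bounded kernel, so it converges to $\E f$ in probability. For every $\tau>0$, therefore,
\[
 \Pbb\{f-\E f\ge t\}\le\liminf_N\Pbb\{W\ge t-\tau\}\le\big(\liminf_NK_N\big)\,\bPhi\big((t-\tau)/\sqrt v\big).
\]
Letting $\tau\downarrow0$ gives $K_\infty\le\liminf_NK_N$.

\emph{Part (c).} Return to the normalization $v=1$. By (b) and Theorem~\ref{thm:pinelis}, $K_N\le5.7$ for large $N$. This gives $\Pbb\{W\ge x\}\le e^{-x^2/2}$ for $x\ge3$, since $5.7<3\sqrt{2\pi}$.

By Proposition~\ref{prop:mgf} and \eqref{eq:freeze}, $\Var W\le(\sqrt{1+\varepsilon}+2/\sqrt N)^2\le1.05$ for large $N$. The inequality $1+u/1.05\ge e^{u/2}$ holds at $u=0$ and $u=9/4$, and hence between them by convexity. Cantelli's inequality $\Pbb\{W\ge x\}\le(1+x^2/1.05)^{-1}$ thus settles $0\le x\le3/2$.

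Finally, let $3/2\le x\le3$. Chebyshev's inequality gives $\Pbb\{|W|<3/2\}\ge1/2$. By (a),
\[
 e^{x^2}\Pbb\{W\ge x\}\le\E e^{xW}-\tfrac12e^{-9/2}
 \le e^{x^2/2}+CN^{-1/3}e^{9/2}-\tfrac12e^{-9/2}.
\]
The right side is at most $e^{x^2/2}$ for large $N$.
\end{proof}

As in \cite{lin}, we call the mixture fluctuation $U=\E[f\mid\Theta_N]-\E f$ \emph{$\sigma_{\mathrm{mix}}^2$-subgaussian} if $\E e^{\lambda U}\le e^{\lambda^2\sigma_{\mathrm{mix}}^2/2}$ for all $\lambda\in\R$.

\begin{theorem}[Concentration around the mean]\label{thm:mix}
In the setting of Theorem~\ref{thm:main}, with $Z$ independent of $U$,
\[
 \Pbb\{f-\E f\ge t\}\le K_N\,\Pbb\{\sqrt v\,Z+U\ge t\},\qquad t\in\R .
\]
Suppose that $U$ is $\sigma_{\mathrm{mix}}^2$-subgaussian, and put $\sigma_{\mathrm{eff}}^2=v+\sigma_{\mathrm{mix}}^2$. Then
\[
 \E e^{\lambda(f-\E f)}\le(1+CN^{-1/3})\,e^{\lambda^2\sigma_{\mathrm{eff}}^2/2},\qquad\lambda\in\R.
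\]
If moreover $N\ge N_0$, then for all $t>0$,
\[
 \Pbb\{|f-\E f|\ge t\}\le2\min\Big\{1,\frac{2.3\,\sigma_{\mathrm{eff}}^2}{t\sqrt v}\Big\}
 \exp\Big(-\frac{t^2}{2\sigma_{\mathrm{eff}}^2}\Big).
\]
\end{theorem}

\begin{proof}
The first two claims follow by conditioning on $\Theta_N$, which determines $U$. For $a>0$, integrating $\varphi(z)\le(2\pi)^{-1/2}e^{-az+a^2/2}$ gives $\bPhi(z)\le e^{-az+a^2/2}/(a\sqrt{2\pi})$ for all real $z$. Take $a=\lambda\sqrt v$ with $\lambda>0$. Since $5.7/\sqrt{2\pi}<2.3$, the two bounds in Theorem~\ref{thm:main}(c) imply
\[
 \Pbb\{W\ge s\mid\Theta_N\}\le\min\Big\{1,\frac{2.3}{\lambda\sqrt v}\Big\}e^{-\lambda s+\lambda^2v/2},\qquad s\in\R .
\]
Put $s=t-U$, take expectations and choose $\lambda=t/\sigma_{\mathrm{eff}}^2$. The lower tail is the upper tail of $-f$.
\end{proof}

\begin{remark}[The infinitely exchangeable limit]
For an infinitely exchangeable sequence, \eqref{eq:ustat} converges boundedly to $\E[f\mid\Theta]$. Applying Theorem~\ref{thm:main}(a) conditionally on $\Theta$ and letting $N\to\infty$ recovers both the moment bound and the tail bound of \cite[Theorem 4.2]{lin}. The extra factor in Theorem~\ref{thm:mix} also holds in that setting, where it follows from Pinelis's theorem by conditioning.
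\end{remark}

\begin{example}[Tightness]
Normalized sums of independent fair signs have $v=1$, and their tails converge to $\bPhi$. So no bound in terms of $t/\sqrt v$ that holds for all large $N$ can have a better exponent or polynomial factor than Theorem~\ref{thm:main}(b).

Next, let $f=X_1-X_2$ for a shuffled population of $\lfloor N/2\rfloor$ zeros and $\lceil N/2\rceil$ ones. Here $v=1/2$ and $\Var W=\Pbb\{X_1\ne X_2\}\ge(1+1/N)v$, as in \cite[Proposition 1]{leekim}. The excess inflation in the second bound of Theorem~\ref{thm:main}(a) is $O(1/N)$ when $n/N$ stays bounded away from one. For $n\ge2$, this order is therefore optimal.
\end{example}

\begin{example}[A threshold is necessary]\label{ex:small}
Shuffle a word of length $16$ in which each of four symbols occurs four times. Let $f$ count the positions that agree with the original word. Then $c_i=1$ and $\E f=4$, while
\[
 \Pbb\{W\ge12\}=\frac{(4!)^4}{16!}=\frac1{63\,063\,000}>e^{-18}=\exp\Big(-\frac{2\cdot12^2}{16}\Big).
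\]
Thus $N_0$ must exceed $16$.
\end{example}

\section{Mixture-free statistics and subsampled benchmark scores}\label{sec:apps}

Lin, Frei and de la Pe\~na observed that their mixture term vanishes for zero-sum linear contrasts and for antisymmetric functions of a pair. These statistics have mean zero under every i.i.d.\ law. A polarization argument, which goes back to Halmos \cite{halmos}, shows that every cancellation of this kind survives without extendibility.

\begin{proposition}[Cancellation without extendibility]
Suppose that $\int f\,d\theta^{\otimes n}=0$ for every finitely supported probability measure $\theta$. Then $\E[f\mid\Theta_N]=0$ for every exchangeable vector of length $N\ge n$. Hence Theorem~\ref{thm:main} holds with $W=f$.
\end{proposition}

\begin{proof}
Fix points $x_1,\dots,x_n$. The homogeneous polynomial
\[
 \sum_{j_1,\dots,j_n\in[n]}t_{j_1}\cdots t_{j_n}f(x_{j_1},\dots,x_{j_n})
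\]
vanishes on the probability simplex, and therefore identically. Its coefficient of $t_1\cdots t_n$ is $\sum_{\pi\in S_n}f(x_{\pi_1},\dots,x_{\pi_n})$. So the right side of \eqref{eq:ustat} is zero.
\end{proof}

When a fixed benchmark is subsampled, the only randomness is the choice of items, and there is no mixture term.

\begin{corollary}[Statistics of a random subset]\label{cor:subset}
Let $S$ be a uniformly random $n$-element subset of $[N]$, where $1\le n<N$. Suppose that $\psi(S)$ changes by at most $\beta>0$ when one element of $S$ is replaced, and put $s^2=\beta^2n(N-n)/(4N)$. Then
\[
 \Pbb\{\psi(S)-\E\psi(S)\ge t\}\le K_N\bPhi(t/s).
\]
For $N\ge N_0$ and $t\ge0$, the same probability is at most $\exp\{-2Nt^2/(\beta^2n(N-n))\}$.
\end{corollary}

\begin{proof}
Let $g(\pi)=\psi(\{\pi_1,\dots,\pi_n\})$. If the subsets determined by $\pi$ and $\pi'$ differ by $j$ replacements, then the permutations differ in at least $j$ of the first $n$ positions and at least $j$ of the others. Thus $g\in\Lip_N(c_1,\dots,c_N)$ with
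\[
 c_i=\beta(N-n)/N\quad(i\le n),\qquad c_i=\beta n/N\quad(i>n),
\]
and $\frac14\sum_ic_i^2=s^2$. The formula $f(x)=\min_\pi\{g(\pi)+\sum_ic_i\mathbf 1\{x_i\ne\pi_i\}\}$ extends $g$ to $[N]^N$ with the same constants. Apply Theorem~\ref{thm:main} to $X_i=\pi_i$.
\end{proof}

The exponent in \cite{elyaniv,cortes} is smaller by the factor $(1-\frac1{2N})(1-\frac1{2\max\{n,N-n\}})$, and that bound has no Gaussian polynomial factor. For the mean of item scores in $[0,1]$, take $\beta=1/n$. For $N\ge N_0$, the corollary then gives the subsample-vs-full bound of \cite[Theorem 5.2]{lin} for every fixed list of scores. The same $\beta$ applies to the largest subsampling error over any collection of models evaluated on the same subset. That nonlinear statistic therefore concentrates around its mean with the same constants, whatever the number of models.

\section{Conclusion}

The bounded-difference inequality for exchangeable data does not need the de Finetti representation. Given the empirical measure, the sampling fluctuation has tails bounded by a constant multiple of those of a Gaussian with variance $\frac14\sum_ic_i^2$. The best multiple converges to its value under independence. Above an absolute length, McDiarmid's tail bound and its version with a mixture term hold with their original constants.

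Some limitations remain. First, the constants $A$, $C$ and $N_0$ produced by the proof are very large, so we do not certify $N\ge N_0$ for any particular benchmark. For linear statistics at a given moderate $N$, the explicit bound of \cite{leekim} remains the practical choice. Second, we identify the limit of $K_N$ with the independent constant $K_\infty\in(3.15,5.7)$, but we do not compute it. Third, we do not know whether the subgaussian proxy of a general statistic is $(1+O(1/N))v$ when $n$ is close to $N$. Finally, the least valid $N_0$ is unknown; Example~\ref{ex:small} shows that it is at least $17$.

\end{document}
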